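# On the Power of Dynamics in Robust Mechanism Design: A Trichotomy for Generic Finite Games and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal commits to a $T$-round mechanism. A strategic agent privately observes i.i.d. shocks, whose distribution is arbitrary and known only to him. We study the principal's minimax regret in games with finitely many shocks and outcomes. Outside a set of games of Lebesgue measure zero, the regret is $0$, $\Theta(\sqrt T)$, or $\Theta(T)$. We give explicit conditions for each case, which can be tested in polynomial time for rational utilities. In the middle case every static mechanism has linear regret, and a simple account mechanism attains the optimal rate. We then show that no such test can tell, for all finite games, whether a static mechanism is minimax optimal. This question is undecidable.

## 1 Introduction

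A principal who interacts repeatedly with one agent may hope to learn his private distribution and adapt to it. The agent anticipates this and distorts his behavior. Balseiro, Kim, and Russo (2021), henceforth BKR, give conditions under which adaptation is futile. If point masses are possible and the benchmark satisfies a convexity condition, then repeating a single-round mechanism is minimax optimal. They also exhibit a game in which static mechanisms have linear regret while a dynamic mechanism has regret $O(T^{2/3}\sqrt{\log T})$.

This leaves two questions. In which games can the principal learn, and at what rate? In exactly which games are dynamics futile?

### 1.1 Contributions

We consider finite games in which every distribution of shocks is possible.

Theorem 1 answers the first question for generic games. Call a lottery *tailored* to a shock if no other shock values it more. Apart from games that a static mechanism solves perfectly, sublinear regret requires that an informed principal lose nothing in the long run by using only tailored lotteries. Together with one further incentive condition, this is also sufficient, and the minimax regret is then of order exactly $\sqrt T$. The mechanism neither asks for the distribution nor estimates it. It also improves the bound in BKR's example to $O(\sqrt T)$.

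Theorem 2 shows that the second question has no algorithmic answer. The set of rational finite games in which dynamics are futile is not recursively enumerable. Hence every sufficient condition for futility that can be verified by a finite certificate misses some futile games.

### 1.2 Related Work

The model is that of BKR, and Lemma 1 adapts their time-averaging argument. Futility results go back to Baron and Besanko (1984). Amin et al. (2013) and Zuo (2026) study regret against a strategic buyer. Albert et al. (2025) ask when learning improves on static commitment in Stackelberg games. Theorem 1 parallels the classification of partial monitoring games (Bartók et al. 2014), where the opponent does not best respond.

For a known distribution, the value of linking decisions by quotas, and its relation to cyclical monotonicity, are due to Jackson and Sonnenschein (2007) and Ball and Kattwinkel (2023). Lemma 2 uses the promised-utility method (Thomas and Worrall 1990, Balseiro et al. 2019). Our account mechanism draws on budget mechanisms (Frankel 2014) and on the idea of enforcing a linear relation between the two parties' utilities (Chassang 2013, Carroll 2015). Csóka (2025) gives prior-free mechanisms with guaranteed utilities for several agents.

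Conitzer and Sandholm (2002) initiated the study of the complexity of finite mechanism design. We reduce from the immortality problem of Hooper (1966), using a standard affine encoding of tapes (see Blondel et al. 2001).

## 2 Model

### 2.1 Games, Mechanisms, and Regret

A *game* consists of a finite shock set $\Theta$ with $n\ge2$ elements, a finite outcome set $\Omega$, and real utilities $u_\theta(\omega)$ for the principal and $v_\theta(\omega)$ for the agent. An outcome $\emptyset\in\Omega$ gives both parties zero. Utilities extend linearly to lotteries.

The agent knows $F\in\Delta(\Theta)$ and observes an independent shock $\theta_t\sim F$ in each round $t=1,\dots,T$. He sends a message in Round 0, where he may quit and receive $\emptyset$ throughout, and another after each shock. A mechanism commits to a randomized map from histories to outcomes, and recommends a utility-maximizing strategy for every $F$. Let $P(F)$ and $V(F)$ be the resulting expected total utilities of the principal and the agent. Let $\mathrm{OPT}(F,T)$ be the supremum of $P(F)$ over mechanisms, and let
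$$\mathrm{Regret}(T)=\inf_{\text{mechanisms}}\ \sup_{F\in\Delta(\Theta)}\{\mathrm{OPT}(F,T)-P(F)\}.$$
With finitely many messages, best responses exist for every $F$. To bound $\mathrm{OPT}(F,T)$ from below, it therefore suffices to give such a mechanism and a best response for that $F$.

We write $\delta_\theta$ for a point mass and $\|\cdot\|$ for total variation distance. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the game.

### 2.2 Rules and the Long-Run Benchmark

A *rule* $S$ assigns a lottery $S_\theta$ to each shock. Write $u(S)=(u_\theta(S_\theta))_\theta$, and similarly $v(S)$. A vector $\phi$ is a *potential* for $S$ if
$$\phi_\theta-\phi_{\theta'}\ge(v_\theta-v_{\theta'})(S_{\theta'})\qquad\text{for all }\theta,\theta'.$$
The rules that have a potential are exactly the cyclically monotone ones (Rochet 1987), and they form a polytope $\mathcal M$. A rule is incentive compatible (IC) if $v(S)$ is a potential for it, and individually rational (IR) if $v(S)\ge0$. A *static mechanism* repeats an IC and IR rule. Dynamics are *futile* if a static mechanism attains $\mathrm{Regret}(T)$ for every $T$. Define
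$$B(F)=\max\{F\cdot u(S):S\in\mathcal M,\ F\cdot v(S)\ge0\}.$$

**Lemma 1.** *For every mechanism and every $F$, there is $S\in\mathcal M$ with $P(F)=TF\cdot u(S)$ and $V(F)=TF\cdot v(S)\ge0$ such that*
$$V(G)\ge T\sum_{\theta,\theta'}\pi(\theta,\theta')\,v_\theta(S_{\theta'})\tag{1}$$
*for every $G$ and every coupling $\pi$ of $G$ and $F$. In particular, $|V(F)-V(G)|\le CT\|F-G\|$.*

**Lemma 2.** *Let $S\in\mathcal M$, and let $\underline S,\overline S$ be IC rules with $F\cdot v(\underline S)+\eta\le F\cdot v(S)\le F\cdot v(\overline S)-\eta$ for some $\eta>0$. There is a direct mechanism, without the option to quit, in which truthful reporting is optimal for $F$, $V(F)=TF\cdot v(S)$, and $P(F)\ge TF\cdot u(S)-C_\eta\sqrt T$.*

**Lemma 3.** *The following hold:*

1. *$B$ is continuous.*
2. *$\mathrm{OPT}(F,T)\le TB(F)$, and $\mathrm{OPT}(F,T)/T\to B(F)$ for every $F$.*
3. *A concave function that dominates $B$ on distributions with at most two support points dominates $B$ everywhere.*

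These lemmas are proved in Appendix A.

## 3 A Classification of Generic Games

### 3.1 Main Result

The lotteries tailored to $\theta$ form the polytope
$$K_\theta=\{x\in\Delta(\Omega):v_\theta(x)\ge v_{\theta'}(x)\text{ for all }\theta'\}.$$
Thus $K=\prod_\theta K_\theta$ is the set of rules with potential $0$. Define $B_K$ as $B$, with $K$ in place of $\mathcal M$. By linear programming duality,
$$B_K(F)=\min_{\lambda\ge0}F\cdot h(\lambda),\qquad h_\theta(\lambda)=\max_{x\in K_\theta}(u_\theta+\lambda v_\theta)(x).$$
Only $\lambda=0$ and the breakpoints of $h$ matter, so $B_K$ is concave and piecewise linear. Fix a rule $S^0$ such that each $S^0_\theta$ maximizes $u_\theta$ on $K_\theta$. The classification uses two conditions.

- **(S)** Some IC and IR rule $S$ satisfies $F\cdot u(S)\ge B(F)$ for all $F$.
- **(L)** $B=B_K$ on distributions with at most two support points, and either $S^0$ is IC or $v(S^0)\le0$.

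A game is *generic* if it satisfies the following conditions, which exclude ties.

- **(G1)** For each $\theta$, $v_\theta$ is nonzero at every vertex of $K_\theta$ other than $\emptyset$. If $K_\theta\neq\{\emptyset\}$, some lottery $x^\theta$ has $v_\theta(x^\theta)>v_{\theta'}(x^\theta)$ for all $\theta'\ne\theta$.
- **(G2)** For almost every $F$, the function $F\cdot u(S)$ has a unique maximizer on $\mathcal M$.
- **(G3)** For each $\omega\ne\emptyset$ the values $v_\theta(\omega)$ are distinct, and for each $\theta$ the values $u_\theta(\omega)$ are distinct. In every game obtained by keeping only two shocks, if $S\neq S'$ are vertices of $\mathcal M$, $v(S)\ne0$, and $F\cdot v(S)=0$ for an $F$ of full support, then $F\cdot u(S)\ne F\cdot u(S')$.

**Theorem 1.** *For fixed finite $\Theta$ and $\Omega$, Lebesgue-almost every game is generic. In a generic game:*

1. *If (S) holds, then $\mathrm{Regret}(T)=0$ for all $T$, and a static mechanism attains it.*
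2. *If (S) fails and (L) holds, then $\mathrm{Regret}(T)=\Theta(\sqrt T)$, while the best static mechanism has regret $\Theta(T)$.*
3. *If both fail, then $\mathrm{Regret}(T)=\Theta(T)$.*

*For rational utilities, (S) and (L) can be tested in polynomial time.*

### 3.2 The Account Mechanism

Let $\epsilon=T^{-1/2}$, and give each lottery the price
$$p(x)=\max_\theta\{v_\theta(x)-\epsilon u_\theta(x)\}.$$

**Algorithm 1.** *Account mechanism*

1. Round 0: The agent opens an account with balance $z_0=0$. If $S^0$ is IC, he may instead commit to $T$ repetitions of $S^0$.
2. Rounds 1 to $T$: An account holder chooses any lottery $x_t$ with $p(x_t)\le z_{t-1}$. The outcome is drawn from $x_t$, and $z_t=z_{t-1}-p(x_t)$.

The prices paid sum to at most zero. Hence, whatever an account holder does,
$$V(F)\le\epsilon P(F).\tag{2}$$
Under (L), he can nearly attain this share of the informed optimum by choosing tailored lotteries. His self-interest then guarantees the principal nearly that optimum.

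### 3.3 An Example

Consider BKR's two-shock example, with $-\infty$ replaced by $-3$. The entries are $(u,v)$.

| | $\omega^1$ | $\omega^2$ |
|---|---|---|
| $\theta^1$ | $(1,-1)$ | $(0,-3)$ |
| $\theta^2$ | $(1,-3)$ | $(0,1)$ |

Maximize $F\cdot u(S)$ subject only to $F\cdot v(S)\ge0$. The solution gives $\theta^1$ a mixture of $\omega^1$ and $\emptyset$. It gives $\theta^2$ a mixture of $\omega^2$ and $\omega^1$, with weight at most $1/4$ on $\omega^1$. These lotteries are tailored, so
$$B(F)=B_K(F)=\min\{F_2,(3F_1+F_2)/4\}.$$
This function is nonlinear, so (S) fails. Also $v(S^0)=(-1,-5/3)$, so (L) holds. These conclusions survive small perturbations of the table. The second class in Theorem 1 therefore has positive measure.

### 3.4 Outline of the Proof

Theorem 1 follows from three propositions, proved in Appendix B.

**Proposition 1.** *Assume (G2). If $\liminf_T\mathrm{Regret}(T)/T=0$, then (S) or (L) holds.*

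**Proposition 2.** *Assume (G1) and (L). Algorithm 1 has regret at most $C\sqrt T$ for every $F$.*

**Proposition 3.** *Assume (G3) and (L). If (S) fails, then $\liminf_T\mathrm{Regret}(T)/\sqrt T>0$.*

Proposition 3 is delicate because the informed principal may herself fall short of $TB(F)$ by order $\sqrt T$. We must compare the leading constants of the two losses.

## 4 Futility Is Undecidable

**Theorem 2.** *There is an algorithm that maps each Turing machine to a finite game with rational utilities in $[-1,6]$ and the following properties. The best static mechanism has regret $2T$ for every $T$, and $\mathrm{Regret}(1)=2$. Moreover:*

1. *If the machine runs forever from some configuration, then $\mathrm{Regret}(T)=2T$ for all $T$.*
2. *Otherwise, $\limsup_T\mathrm{Regret}(T)/T<2$.*

*Consequently, it is undecidable whether dynamics are futile in a rational finite game, and the set of futile games is not recursively enumerable.*

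In these games, the worst-case distributions encode configurations of the machine. Each can imitate its successor undetectably. Improving on the static mechanism at one distribution therefore requires an extra rent for its predecessor. Rents are bounded, so an improvement is possible exactly when there is no infinite chain of imitations. The proof is in Appendix C.

## 5 Conclusion

In generic finite games, two explicit conditions determine whether the principal can learn, and they identify the rate. No algorithm determines in every finite game whether dynamics help at all. Theorem 1 does not classify nongeneric games. The games in Theorem 2 have ties, and their gain from dynamics can be very small. We leave open whether futility is decidable for generic games.

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 1

Let $x_t(\theta_{1:t})$ be the law of the outcome in Round $t$ when the strategy recommended for $F$ is fed the shocks $\theta_{1:t}$. Any agent can feed it fictitious shocks from the support of $F$. In particular, truthful reporting is optimal for $F$ in the direct mechanism $(x_t)$, which we call the *reduced form*.

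For $\theta$ in the support of $F$, set $S_\theta=T^{-1}\sum_t\mathbb E[x_t\mid\theta_t=\theta]$. This gives the formulas for $P(F)$ and $V(F)$, and the option to quit gives $V(F)\geq0$. An agent with distribution $G$ can draw fictitious shocks from $\pi(\cdot\mid\theta_t)$, independently across rounds. This proves (1). A maximal coupling gives the Lipschitz bound.

Taking $G=F$ and moving a small mass around a cycle shows that $S$ is cyclically monotone on the support. Let $\phi$ be a potential there, and price $S_{\theta'}$ at $v_{\theta'}(S_{\theta'})-\phi_{\theta'}$. Giving every remaining shock its best choice from this priced menu extends $S$ to a rule in $\mathcal M$. □

### A.2 Proof of Lemma 2

Choose a potential $\phi$ for $S$ with $F\cdot\phi=0$. Its entries are bounded by $C$. Start with the promise $w_0=TF\cdot v(S)$. After a report $\theta'$, draw the outcome from $S_{\theta'}$ and set
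$$w_t=w_{t-1}+\phi_{\theta'}-v_{\theta'}(S_{\theta'}).\tag{3}$$
Call $w_t$ *deliverable* if it lies between $(T-t)F\cdot v(\underline S)$ and $(T-t)F\cdot v(\overline S)$. As soon as some report could make the next promise undeliverable, switch permanently to the mixture of $\underline S$ and $\overline S$ that delivers the current promise in expectation.

Before the switch, current utility plus the new promise is at most $w_{t-1}+\phi_{\theta_t}$, with equality under truthful reporting. By backward induction, truthful reporting is optimal and yields $w_0$.

The process $m_t=w_t-(T-t)F\cdot v(S)$ is a martingale with bounded increments. A switch after Round $t$ requires $\eta(T-t)\le|m_t|+C$. The expected number of rounds after the switch is thus at most $C_\eta\sqrt T$. □

### A.3 Proof of Lemma 3

Let $S^{\rm fav}$ give each shock an outcome the agent likes best. This rule is IC and IR. Put $\bar v=F\cdot v(S^{\rm fav})$, and let $S$ attain $B(F)$.

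Part 1): Upper semicontinuity follows from compactness. If $\bar v>0$, mixing $S$ slightly with $S^{\rm fav}$ makes the constraint slack, which gives lower semicontinuity. If $\bar v=0$, then $S$ gives every shock in the support a favorite lottery. Using $S^{\rm fav}$ off the support yields a rule that is feasible for all distributions, which again suffices.

Part 2): The inequality follows from Lemma 1. If $F\cdot v(S)=\bar v$, then repeating $S$ is truthful for $F$ and attains $TB(F)$. Otherwise apply Lemma 2 to $(1-\alpha)S+\alpha S^{\rm fav}$, with $\underline S\equiv\emptyset$ and $\overline S=S^{\rm fav}$, and let $\alpha\downarrow0$ after $T\to\infty$.

Part 3): The vertices of $\{G\in\Delta(\Theta):G\cdot v(S)\ge0\}$ have at most two support points. Write $F=\sum_i\alpha_iG_i$ as a mixture of them. For a function $H$ as in the statement,
$$B(F)=\sum_i\alpha_iG_i\cdot u(S)\le\sum_i\alpha_iB(G_i)\le\sum_i\alpha_iH(G_i)\le H(F).\qquad\square$$

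## B Missing Proofs from Section 3

### B.1 Proof of Theorem 1

*The three cases.* Part 1 follows from Lemma 3, Part 3 from Proposition 1, and the rate in Part 2 from Propositions 2 and 3. If (S) fails, compactness gives finitely many distributions such that every IC and IR rule falls short of $B$ by at least $c$ at one of them. Static regret is then linear by Lemma 3.

*Genericity.* A vertex $x\ne\emptyset$ of $K_\theta$ puts no mass on $\emptyset$. If it has $k$ support points, it satisfies at least $k-1$ of the equations $v_\theta(x)=v_{\theta'}(x)$. So $v_\theta(x)=0$ forces a $k\times k$ minor of $(v_\theta(\omega))_{\theta,\,\omega\ne\emptyset}$ to vanish. The second part of (G1) fails only if
$$\max_{x\in\Delta(\Omega\setminus\{\emptyset\})}\ \min_{\theta'\ne\theta}(v_\theta-v_{\theta'})(x)=0.$$
The left side strictly increases when a positive constant is added to row $\theta$. Both failures are therefore null events. So is equality of two entries.

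For fixed $v$, the polytopes $\mathcal M$ are fixed. Condition (G2) holds if distinct vertices have distinct vectors $u(S)$. In the last part of (G3), $F$ is determined by $S$. Both conditions thus exclude only finitely many proper subspaces of utilities $u$.

*Computation.* Restricted to two shocks, $\mathcal M$ is a product of two simplices cut by one inequality. It has polynomially many vertices and edges. The optimum defining $B$ occurs at a vertex or where an edge meets the participation constraint. On this segment of distributions, $B$ is therefore the upper envelope of polynomially many arcs of rational functions of bounded degree, and can be computed exactly in polynomial time.

If $B$ is not concave and piecewise linear there, (L) fails. Otherwise, since $B_K\le B$ is concave, it suffices to compare the two at the breakpoints and endpoints by linear programming. The rule $S^0$ is also found by linear programming.

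By Lemma 3, (S) is equivalent to two requirements: $B(F)\le\sum_\theta F_\theta B(\delta_\theta)$ on these segments, and some IC and IR rule has $u_\theta(S_\theta)=B(\delta_\theta)$ for all $\theta$. The latter is a linear program. □

### B.2 Proof of Proposition 1

**Step 1 (The limit).** Take mechanisms with regret $o(T)$ along a sequence of horizons. By Lemma 1 and the Arzelà–Ascoli theorem, we may assume that $V/T$ converges uniformly to a continuous $U\ge0$. Let $\Sigma(F)$ be the set of $S\in\mathcal M$ such that $F\cdot u(S)=B(F)$, $F\cdot v(S)=U(F)$, and
$$U(F+t\delta_\theta-t\delta_{\theta'})\ge U(F)+t(v_\theta-v_{\theta'})(S_{\theta'})\quad\text{for all }\theta,\theta'\text{ and }0<t\le F_{\theta'}.\tag{4}$$
Limit points of the rules in Lemma 1 belong to $\Sigma(F)$, so it is nonempty. Its graph is closed. We record two consequences of (4).

(a) Suppose $S\in\Sigma(F)$, and $U(G)\le G\cdot\phi$ near $F$ with equality at $F$. Then $\phi$ satisfies the potential inequalities for $S$ at every $\theta'$ in the support of $F$.

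(b) If $B(F)\le\sum_\theta F_\theta B(\delta_\theta)$ for all $F$, then (S) holds. Indeed, take each $S_\theta$ from a rule in $\Sigma(\delta_\theta)$. The resulting rule is IR, and it is IC by (4) with $t=1$.

**Step 2 (Three types of cells).** Let $B^0(F)=\max_{S\in\mathcal M}F\cdot u(S)$, so that
$$B_K(F)\le F\cdot u(S^0)\le B^0(F).$$
On the open set where $B<B^0$, the participation constraint binds at every optimum. Hence $U=0$ there, and (a) with $\phi=0$ gives $B=B_K$. At every distribution, then, $B$ equals $B_K$ or $B^0$.

Cut the simplex by finitely many hyperplanes into open cells, on each of which $B_K$ is linear and the set of maximizers defining $B^0$ is constant. By (G2), this set is a single rule. On a cell, $B^0-B_K$ is linear and nonnegative, so it is either identically zero or everywhere positive. By continuity of $B$, each cell has one of three types:
$$\text{I: }B=B_K<B^0,\qquad\text{II: }B=B_K=B^0,\qquad\text{III: }B_K<B=B^0.$$
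On a cell of type II or III with maximizer $S$, we have $\Sigma(F)=\{S\}$. Thus $U(F)=F\cdot v(S)$, and $S$ is IC by (a). In type II, uniqueness gives $S=S^0$. It follows that on every cell of type I or II, $U(F)=F\cdot\phi'$ for some potential $\phi'$ of $S^0$, namely $0$ or $v(S^0)$.

**Step 3 (Type III cannot meet another type).** Suppose a cell of type III, with maximizer $S$, shares a facet with a cell of another type. Let $F_0$ be in the relative interior of this facet, so it has full support. Put $\phi=v(S)$ and $d=u(S)-u(S^0)$.

On the facet $B_K=B^0$, so $F\cdot d=0$. On the type III cell $F\cdot d\ge0$. Also $d\ne0$. Otherwise uniqueness would give $S=S^0$, and $F\cdot v(S)=U(F)\ge0$ would give $B_K=B^0$ on that cell. The facet therefore spans $d^\perp$, and continuity of $U$ yields $\phi-\phi'=\alpha d$ for some real $\alpha$.

Define $\tilde S_\theta=S_\theta$ if $d_\theta>0$, and $\tilde S_\theta=S^0_\theta$ otherwise. If $\alpha\ge0$, the coordinatewise maximum of $\phi$ and $\phi'$ is a potential for $\tilde S$. If $\alpha<0$, then $U(F)\le F\cdot\phi'$ near $F_0$, with equality at $F_0$. Since $S\in\Sigma(F_0)$, (a) shows that $\phi'$ is a potential for $S$ as well as $S^0$, and hence for $\tilde S$.

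In both cases $\tilde S\in\mathcal M$. But
$$F_0\cdot u(\tilde S)=B^0(F_0)+F_0\cdot d^+>B^0(F_0),$$
a contradiction.

**Step 4.** If all cells have type III, then $B=B^0$ is convex, and (b) gives (S). Otherwise no cell has type III, and $B=B_K$. If $v(S^0)$ has a positive entry, then $F\cdot v(S^0)>0$ on a nonempty open set. There $S^0$ attains $B$ with a slack constraint, so it attains $B^0$. Some cell then has type II, and $S^0$ is IC. Thus (L) holds. □

### B.3 Proof of Proposition 2

We may assume that $T$ is large. An account holder has a best response, since feasible maps from shock histories to lotteries form a compact set. His value is nonnegative because $p(\emptyset)=0$. We use the following lemma, proved in Appendix B.5.

**Lemma 4.** *Assume (G1). If $S\in K$ and $|F\cdot v(S)|\le\epsilon\max_{\theta,\omega}|u_\theta(\omega)|$, then an account holder can obtain at least $\epsilon(TF\cdot u(S)-C\sqrt T)$.*

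By (L) and Lemma 3, $B=B_K$ everywhere. Hence $F\cdot u(S^0)\ge B(F)$, and there is no regret if the agent chooses to repeat $S^0$.

Suppose he chooses the account, and put $a=F\cdot v(S^0)$. If $S^0$ was offered, then $Ta\le V(F)\le\epsilon P(F)$ by (2). If it was not, then $a\le0$ by (L).

When $a\ge0$, take $S=S^0$. When $a<0$, mix $S^0$ with a rule attaining $B_K(F)$ to obtain $S\in K$ with $F\cdot v(S)=0$. In either case Lemma 4 applies and $F\cdot u(S)\ge B(F)$. By (2), every best response gives $P(F)\ge TB(F)-C\sqrt T$. □

*Remark.* In BKR's original example, the off-diagonal entries of $v$ are $-\infty$ and $\mathrm{OPT}(F,T)=T\min\{F_1,F_2\}$ (their Proposition 9). Take $S^0=(\omega^1,\omega^2)$ and allow only mixtures of $\emptyset$ with one outcome. The same proof, with no perturbation of vertices in Lemma 4, gives regret $O(\sqrt T)$.

### B.4 Proof of Proposition 3

Suppose that, along a sequence of horizons, some mechanisms have worst-case regret $R=o(\sqrt T)$. Define $U$ and $\Sigma$ as in Step 1 of Appendix B.2. We use the following lemma, proved in Appendix B.5.

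**Lemma 5.** *For each $T$, let $\xi_1,\dots,\xi_T\in[-1,1]$ be i.i.d. with mean zero and variance $\nu$ bounded away from zero, and let $\sigma_t$ be predictable and uniformly bounded. Suppose $\liminf T^{-1}\sum_t\mathbb E\sigma_t>\sigma\ge0$. If $\sigma>0$, suppose also that $\sum_t\mathbb E(\sigma-\sigma_t)^+=o(T)$. Then*
$$\liminf_T\frac{\mathbb E|\sum_t\sigma_t\xi_t|}{\sqrt{\nu T}}>\sigma\sqrt{2/\pi}.$$

**Step 1 (A kink on two shocks).** Since (S) fails, (b) and Lemma 3 show that $B$ is nonlinear on the distributions over some pair $\{s,q\}$. Keep only these shocks. This leaves $B$ unchanged and can only enlarge $K$, so $B=B_K$ still holds.

Let $F_0$ be an interior kink of $B_K$. Then $F_0\cdot h(\lambda)$ is minimal on a nondegenerate interval $I$, on which $h$ is affine and nonconstant. Choose $S\in K$ with $h(\lambda)=u(S)+\lambda v(S)$ on $I$. Then $F_0\cdot v(S)=0$, and we label the shocks so that $v_s(S_s)>0>v_q(S_q)$.

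For $S'\in\mathcal M$ and small $t>0$, let $S^t=(1-t)S+tS'$, and choose $F^t$ with $F^t\cdot v(S^t)=0$. For $\lambda\in I$,
$$F^t\cdot(u+\lambda v)(S^t)\le B(F^t)=B_K(F^t)\le F^t\cdot(u+\lambda v)(S).$$
Subtracting, dividing by $t$, and letting $t\downarrow0$ shows that $S$ maximizes $F_0\cdot(u+\lambda v)$ on $\mathcal M$. For $\lambda$ interior to $I$, all maximizers must therefore share the values $F_0\cdot v=0$ and $F_0\cdot u$. By (G3), the face of maximizers is the single vertex $S$.

Put $D=v_s-v_q$, so that $\mathcal M$ is defined by $D(S_s)\ge D(S_q)$. At a vertex, at least one component is a deterministic outcome, and both are if the inequality is slack. Here neither component is $\emptyset$, and $D(S_s)\ge0\ge D(S_q)$. By (G3), the inequality is slack and
$$S=(\omega_s,\omega_q),\qquad D(\omega_s)>0>D(\omega_q).$$
Consequently, for $\lambda$ interior to $I$, each $\omega_\theta$ uniquely maximizes $u_\theta+\lambda v_\theta$ on $\Omega$. Let $(\lambda_1,\lambda_2)$ be the interval of all $\lambda>0$ with this property. It is bounded because $v_q(\omega_q)<0$. Define
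$$\Gamma=v_s(\omega_s)-v_q(\omega_q),\qquad\sigma=(\Gamma-D(\omega_s))^+<\Gamma,$$
$$k(a)=\max\{\lambda_1a,\lambda_2a\},\qquad\kappa=(\lambda_2-\lambda_1)/2.$$
The rule $S$ has a potential with $\phi_s-\phi_q=\Gamma-\sigma$, and it is IC exactly when $\sigma=0$.

If $\lambda_1=0$, then by (G3) each $\omega_\theta$ uniquely maximizes $u_\theta$. For interior $F$ with $F\cdot v(S)>0$, every rule in $\Sigma(F)$ then agrees with $S$, and (4) shows that $S$ is IC. Hence $\sigma>0$ implies $\lambda_1>0$.

**Step 2 (The informed principal).** Choose $\delta=o(T^{-1/2})$ with $R+1=o(\delta T)$. Let $F_1$ put $\delta$ less mass on $s$ than $F_0$ does. Put $\xi_t=\mathbf 1\{\theta_t=s\}-F_1(s)$ and $\nu=F_1(s)F_1(q)$. We claim that
$$V(F_0)\le CR,\tag{5}$$
$$\mathrm{OPT}(F_1,T)\ge TF_1\cdot u(S)-\kappa\sigma\sqrt{2\nu T/\pi}-o(\sqrt T).\tag{6}$$

Case 1) $\sigma=0$. Repeating $S$ shows that $\mathrm{OPT}(F_0,T)\ge TF_0\cdot u(S)\ge P(F_0)+\lambda_2V(F_0)$, which gives (5). Mixing $S$ with weight $O(\delta)$ on $S^{\rm fav}$ restores participation under $F_1$ and gives (6).

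Case 2) $\sigma>0$. At $\lambda_1$, some outcome with lower $v_\theta$ ties with $\omega_\theta$ for one of the shocks. At $\lambda_2$, one with higher $v_\theta$ does. Shift a little probability to these outcomes. For $F\in\{F_0,F_1\}$ and $|a|\le a_0$, with $a_0$ a small constant, this yields $S^a\in\mathcal M$ with
$$F\cdot v(S^a)=F\cdot v(S)+a,\qquad F\cdot u(S^a)=F\cdot u(S)-k(a).$$
Lemma 2 applies uniformly to these rules, with $\underline S\equiv\omega_q$ and $\overline S=S^{\rm fav}$.

Under $F_0$, the choice $a=-a_0$ gives the agent $-a_0T$ and the principal at least $TF_0\cdot u(S)+cT\ge P(F_0)+cT$. After Round 0, run this mechanism with probability $V(F_0)/(V(F_0)+a_0T)$, and otherwise run the reduced form of the given mechanism. The agent still participates, and the principal gains at least $cV(F_0)$. This proves (5).

Under $F_1$, let $\tau=\lceil T^{3/4}\rceil$. Run $S$ for $T-\tau$ rounds with update (3), starting from $w_0=0$ and using the potential above, normalized by $F_1\cdot\phi=0$. Under truthful reporting,
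$$w_t=\delta\Gamma t-\sigma\sum_{i\le t}\xi_i.$$
If $|w_t|$ exceeds $T^{2/3}$, deliver the promise by a mixture of $\underline S$ and $\overline S$. By Azuma's inequality, this has probability $o(1/T)$. Otherwise deliver it in the last $\tau$ rounds by Lemma 2, using $S^a$ with $\tau a=w_{T-\tau}+\delta\Gamma\tau$.

As in Lemma 2, truthful reporting is optimal and yields zero. The principal loses $\mathbb E\,k(\tau a)+O(\sqrt\tau)$ relative to $TF_1\cdot u(S)$. The central limit theorem gives (6).

**Step 3 (The uninformed principal).** Consider the reduced form of the given mechanism for $F_1$. Given past shocks, write $x_t(s)$ and $x_t(q)$ for its two lotteries in Round $t$. Let $\varphi_t$ be the agent's expected utility from Rounds $t,\dots,T$ when $\theta_t=s$, minus that when $\theta_t=q$. One-round misreports give
$$D(x_t(q))\le\varphi_t\le D(x_t(s)),$$
so $\varphi_t$ is bounded. On every path,
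$$\sum_tv_{\theta_t}(x_t)=V(F_1)+\sum_t\varphi_t\xi_t.$$
An agent with distribution $F_0$ can use this strategy, so $V(F_0)\ge\delta\sum_t\mathbb E_{F_0}\varphi_t$. By (5), $T^{-1}\sum_t\mathbb E_{F_0}\varphi_t\le o(1)$. The same bound holds under $F_1$, because the two laws of the shock sequence are at distance $O(\delta\sqrt T)=o(1)$.

From now on expectations are under $F_1$. Put $\sigma_t=\Gamma-\varphi_t$. Then
$$\liminf T^{-1}\sum_t\mathbb E\sigma_t\ge\Gamma>\sigma.$$
For a fixed $\lambda\in(\lambda_1,\lambda_2)$, every round whose outcome differs from $\omega_{\theta_t}$ lowers $u+\lambda v$ by at least $c$. By (6) and $V(F_1)\ge0$, the expected number of such rounds is $O(\sqrt T)$. Since $\sigma_t\ge\Gamma-D(x_t(s))$, we get $\sum_t\mathbb E(\sigma-\sigma_t)^+=O(\sqrt T)$ when $\sigma>0$. Thus Lemma 5 applies.

Finally, (5) and Lemma 1 give $V(F_1)=o(\sqrt T)$. Therefore
$$W:=\sum_t\big(v_{\theta_t}(x_t)-v_{\theta_t}(\omega_{\theta_t})\big)=-\sum_t\sigma_t\xi_t+o(\sqrt T),$$
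with a deterministic error term. Optimality of $\omega_\theta$ at both $\lambda_1$ and $\lambda_2$ gives, on every path,
$$\sum_t\big(u_{\theta_t}(x_t)-u_{\theta_t}(\omega_{\theta_t})\big)\le-k(W).$$
By Lemma 5,
$$P(F_1)\le TF_1\cdot u(S)-\kappa\sigma\sqrt{2\nu T/\pi}-c'\sqrt T$$
for some $c'>0$ and all large $T$ in the sequence. With (6), this contradicts $R=o(\sqrt T)$. □

### B.5 Remaining Proofs

*Proof of Lemma 4.* Write each $S_\theta$ as a mixture of vertices of $K_\theta$. Replace each vertex $e\ne\emptyset$ by $y=(1-L\epsilon)e+L\epsilon x^\theta$. For a sufficiently large constant $L$, (G1) gives
$$p(y)=v_\theta(y)-\epsilon u_\theta(y),\qquad|p(y)|\ge c.$$
After seeing $\theta_t$, the agent draws a proposal $y_t$ from the modified mixture. The prices $p_t=p(y_t)$ are i.i.d. and bounded, and
$$|\mathbb Ep_t|\le C\epsilon,\qquad\mathbb Eu_{\theta_t}(y_t)\ge F\cdot u(S)-C\epsilon,\qquad|u_{\theta_t}(y_t)|\le C|p_t|.$$
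He chooses $s_ty_t+(1-s_t)\emptyset$ for some $s_t\in[0,1]$, at price $s_tp_t$. Put $k_t=(1-s_t)|p_t|$. His expected utility is $\epsilon$ times the principal's minus $\mathbb Ez_T$, and so it is at least
$$\epsilon\Big(TF\cdot u(S)-C\sqrt T-C\sum_t\mathbb Ek_t\Big)-\mathbb Ez_T.$$
It suffices to achieve $\sum_t\mathbb Ek_t\le C\sqrt T$ and $\mathbb Ez_T\le C$.

Let $g=\mathbb Ep_t^+$, so that $\mathbb E|p_t|\le2g+C\epsilon$. If $g\le2\epsilon$, take $s_t=0$ throughout. Otherwise put $\tau=\lceil2\sqrt T/g\rceil\le T$.

In the first $T-\tau$ rounds, let $z_t$ be the projection of $z_{t-1}-p_t$ onto $[0,\sqrt T]$. With $Y_t=(z_t-\sqrt T/2)^2$, expanding the square gives
$$\sqrt T\,\mathbb Ek_t\le\mathbb EY_{t-1}-\mathbb EY_t+\sqrt T\,|\mathbb Ep_t|+\mathbb Ep_t^2.$$
These rounds contribute at most $C\sqrt T$ to $\sum_t\mathbb Ek_t$.

In the last $\tau$ rounds, only spend: $z_t=(z_{t-1}-p_t^+)^+$. These rounds contribute at most $\tau\mathbb E|p_t|\le C\sqrt T$. The sum $X$ of their values $p_t^+$ has mean $\mu\ge2\sqrt T$ and variance at most $C\mu$. Hence
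$$\mathbb Ez_T\le\mathbb E(\mu/2-X)^+\le\frac{\mathbb E(\mu-X)^2}{2\mu}\le C.\qquad\square$$

*Proof of Lemma 5.* Put $m_t=(\nu T)^{-1/2}\sum_{i\le t}\sigma_i\xi_i$. If $\sigma=0$, then $\mathbb Em_T^2$ is bounded away from zero and $\mathbb Em_T^4$ is bounded. Hölder's inequality gives the result.

If $\sigma>0$, replacing $\sigma_t$ by $\max\{\sigma_t,\sigma\}$ changes $m_T$ by $o(1)$ in $L^2$. So assume $\sigma_t\ge\sigma$. For a standard normal $Z$, let $J(r,m)=\mathbb E|m+\sqrt rZ|$. Then $J_r=J_{mm}/2$, and this is the $N(0,r)$ density at $m$. Fix $\eta\in(0,1]$ and put $r_t=\eta+\sigma^2(1-t/T)$. Taylor expansion and telescoping give
$$\mathbb EJ(\eta,m_T)=J(r_0,0)+\frac1{2T}\sum_t\mathbb E\big[J_{mm}(r_{t-1},m_{t-1})(\sigma_t^2-\sigma^2)\big]+O_\eta(T^{-1/2}).$$
All summands are nonnegative.

By Chebyshev's inequality, for a large fixed $L$, the times and paths with $t\le(1-1/L)T$ and $|m_{t-1}|\le L$ account for at least half of $\sum_t\mathbb E(\sigma_t-\sigma)$. On them, $J_{mm}$ has a positive lower bound independent of $\eta$. Therefore
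$$\mathbb E|m_T|+\sqrt\eta\ge\sigma\sqrt{2/\pi}+c'-o(1),$$
with $c'>0$ independent of $\eta$. Choose $\eta$ small. □

## C Missing Proofs from Section 4

A *transport system* consists of:

- a finite set $\Theta$, partitioned into layers $A_j$;
- rational weights $\beta:\Theta\to[-1,1]$;
- a directed graph $\to$ on $\Theta$ with no edge inside a layer.

Let $\mathcal B_j$ be the set of distributions on $A_j$ with $F\cdot\beta=0$, and let $\mathcal B=\bigcup_j\mathcal B_j$. Let $\mathrm{cost}(F,G)$ be the minimum of $\pi(\theta\not\to\theta')$ over couplings $\pi$ of $F$ and $G$. This function is 1-Lipschitz in each argument. A *run* is a sequence $(F_i)$ in $\mathcal B$ with $\mathrm{cost}(F_i,F_{i+1})=0$.

The associated game has the following outcomes, in addition to $\emptyset$.

| Outcome | Shock $\theta$ | $(u,v)$ |
|---|---|---|
| default | any | $(3,1)$ |
| slot $[\theta']$ | $\theta=\theta'$ | $(3,0)$ |
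| | $\theta\to\theta'$ | $(0,0)$ |
| | otherwise | $(0,-1)$ |
| deal $b_j$ | $\theta\in A_j$ | $(5-\beta(\theta),\beta(\theta))$ |
| | otherwise | $(0,2)$ |

We have $u+v\le5$, with equality only at a shock's own deal. Giving shocks in two different layers their own deals violates cyclical monotonicity. Hence $B\le5$, with equality exactly on $\mathcal B$. Always choosing $b_j$ gives $\mathrm{OPT}(F,T)=5T$ on $\mathcal B_j$. Always choosing the default is a static mechanism with regret at most $2T$.

For every edge $\theta\to\theta'$ and every outcome $\omega$,
$$v_\theta(\omega)-v_{\theta'}(\omega)\ge u_{\theta'}(\omega)-3.\tag{7}$$
Equality holds for the default, the slot $[\theta']$, and the deal of $\theta'$'s layer. For every other outcome, the right side is $-3$ and the left side is at least $-3$.

**Lemma 6.** *From a Turing machine one can construct a transport system that has an infinite run if and only if the machine runs forever from some configuration.*

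**Lemma 7.** *If a transport system has no infinite run, its game satisfies $\limsup_T\mathrm{Regret}(T)/T<2$.*

### C.1 Proof of Theorem 2

Add three layers $A'_k=\{(k,l):l\ne k\}$, where $k,l\in\{1,2,3\}$, to the system of Lemma 6. Give the two shocks in each new layer weights $1$ and $-1$. Its only distribution in $\mathcal B$ is then the uniform distribution $G_k$. Add edges from both shocks of $A'_l$ to $(k,l)$, for all $k\neq l$. These edges reach only one shock in each new layer, so they create no step of a run.

For $T=1$, let $S$ be the reduced form for $G_k$. An agent with distribution $G_l$ can always feed it the shock $\theta=(k,l)$. By (7),
$$V(G_l)\ge v_\theta(S_\theta)+u_\theta(S_\theta)-3.$$
Summing over the six ordered pairs gives $\sum_k(P(G_k)-3)\le0$. Thus $\mathrm{Regret}(1)=2$. Since repetition multiplies $P$ by $T$, the best static mechanism has regret $2T$.

Part 1): Let $(F_i)$ be an infinite run. For any mechanism and horizon, (1) and (7) give
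$$V(F_i)\ge V(F_{i+1})+P(F_{i+1})-3T.$$
Since $V$ is bounded, $\inf_iP(F_i)\le3T$. Thus $\mathrm{Regret}(T)=2T$.

Part 2): This is Lemma 7.

Hooper (1966) proved that no algorithm decides whether a Turing machine runs forever from some configuration, where the state and the entire bi-infinite tape are arbitrary. Futility is therefore undecidable.

By compactness, a machine has no such configuration exactly when it halts within a common number of steps from all configurations. This property is recursively enumerable. If the futile games were also recursively enumerable, Hooper's problem would be decidable. □

### C.2 Proof of Lemma 6

Let the alphabet be $\{0,\dots,k-1\}$, and assume without loss that the head moves at every step. The contractions $H_a(z)=(2a+z)/(8k)$ map $[0,1]$ onto disjoint subintervals of $[0,1/4]$.

Encode a half-tape $a_1a_2\cdots$ by $\lim_iH_{a_1}\circ\cdots\circ H_{a_i}(0)$. Conversely, decode $H_a(z)$ as $a$ followed by the decoding of $z$. Decode any point outside these subintervals as $00\cdots$.

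Suppose that in state $q$, reading $a$, the machine writes $b$ and enters $q'$. For each possible next scanned symbol $a'$, create two layers indexed by $(q,a,a')$. Each has five shocks, $\ell,r,\ell',r',z$. Denoting masses by the same letters, impose one equation in each layer:

| Move | First layer | Second layer |
|---|---|---|
| right | $\ell'=H_b(\ell)$ | $r=H_{a'}(r')$ |
| left | $\ell=H_{a'}(\ell')$ | $r'=H_b(r)$ |

Masses sum to one, so each equation can be written as $F\cdot\beta=0$ with rational weights in $[-1,1]$.

Join each shock of the first layer to its namesake in the second. Join the second layer to the first layer of every triple $(q',a',a'')$ by the edges $\ell'\to\ell$ and $r'\to r$, and by all edges from $\{\ell,r,z\}$ to $\{\ell',r',z\}$.

Along a run, masses are preserved between the two layers, so both equations hold. The next step moves $(\ell',r')$ into $(\ell,r)$. Decoding an infinite run thus gives an infinite computation.

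Conversely, given an infinite computation, let $\ell,r,\ell',r'$ encode the current and next half-tapes, and put the remaining mass on $z$. Each code is at most $1/4$, so this defines an infinite run. □

### C.3 Proof of Lemma 7

**Step 1 (Ranking the distributions).** By compactness, runs have bounded length. There are therefore $N$ and $\eta>0$ such that
$$\sum_{i=0}^{N-1}\mathrm{cost}(F_i,F_{i+1})\ge\eta\qquad\text{for all }F_0,\dots,F_N\in\mathcal B.$$
Put $L=N/\eta$ and
$$\rho(F)=\sup\sum_{i=0}^{m-1}\big(1-L\,\mathrm{cost}(F_i,F_{i+1})\big),$$
where the supremum is over $m\ge0$, $F_0=F$, and $F_1,\dots,F_m\in\mathcal B$. Every block of $N$ steps within $\mathcal B$ contributes at most zero. Hence $0\le\rho\le N$. Moreover, $\rho$ is $L$-Lipschitz, and
$$\rho(F)\ge1-L\,\mathrm{cost}(F,G)+\rho(G)\qquad\text{for }G\in\mathcal B.\tag{8}$$

**Step 2 (A menu of quotas).** Fix $\epsilon>0$ with $3\epsilon L\le1/4$ and $\epsilon(1+3N)\le1/2$.

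In Round 0, the agent chooses a layer $j$ and a distribution $Q$ on $A_j$, within $n/T$ of $\mathcal B_j$ and with $TQ$ integral. He must report each shock $\theta'$ exactly $TQ(\theta')$ times. In each round the outcome is $b_j$ with probability $\epsilon$, the default with probability $3\epsilon\rho(Q)$, and the reported slot otherwise. The last probability is at least $1/2$.

For now, disregard the option to quit. Suppose $F$ is within $\delta$ of $\mathcal B_i$, and put $\zeta=\delta+T^{-1/2}$. The agent can choose layer $i$ and a $Q$ within $\delta+n/T$ of $F$. In each round he can draw his report from the remaining quota, maximally coupled with his shock.

With $m$ rounds left, that quota is a sample of size $m$ without replacement. Its proportions are at expected distance at most $\sqrt{n/m}$ from $Q$. He therefore lies with expected frequency at most $C\zeta$, and earns at least $3\epsilon\rho(F)-C\zeta$ per round.

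Now take any pure strategy, with choice $(j,Q)$. The time-averaged joint law $\pi$ of shocks and reports is a coupling of $F$ and $Q$.

Case 1) $j\ne i$. Then $\pi(\theta=\theta')\le\delta$. By (8), his utility per round is at most
$$2\epsilon+3\epsilon\rho(Q)-\tfrac12\mathrm{cost}(F,Q)+C\zeta\le3\epsilon\rho(F)-\epsilon+C\zeta.$$

Case 2) $j=i$. Then $\pi(\theta\to\theta')\le\delta$. Put $\mu=\pi(\theta\ne\theta')\ge\|F-Q\|$. His utility per round is at most
$$3\epsilon\rho(Q)-\mu/2+C\zeta\le3\epsilon\rho(F)-\mu/4+C\zeta.$$

For small fixed $\delta$ and all large $T$, every best response thus has $j=i$ and $\mu\le C\zeta$. The principal earns at least $5\epsilon+3(1-\epsilon)-C\zeta\ge3+\epsilon$ per round. Under every distribution she earns at least zero.

**Step 3 (All other distributions).** By continuity, there is $\gamma>0$ such that $B\le5-\gamma$ at distance at least $\delta$ from $\mathcal B$. Put $\alpha=\min\{1/2,\gamma/6\}$. In each round, override the mechanism by the default with probability $1-\alpha$, still counting the report toward the quota.

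This leaves best responses unchanged and gives the agent at least $1-2\alpha\ge0$ per round, so he participates. Near $\mathcal B$, regret per round is at most $2-\alpha\epsilon$. Elsewhere it is at most
$$(5-\gamma)-3(1-\alpha)\le2-\gamma/2.\qquad\square$$
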